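\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bK}{\bm{K}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bD}{\bm{\Delta}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\floor}[1]{\lfloor #1\rfloor}

\title{Approximating high-dimensional empirical kernel matrices\\ without independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
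\maketitle

\begin{abstract}
We bound the operator norm of a random kernel matrix whose $n$ data points are dependent. The only assumption on the data is that any $m$ of the points have joint density at most $M^m$ with respect to an i.i.d.\ reference law. This covers adaptive sampling with bounded densities, determinantal samples, and arbitrary selection from a larger pool. The bound involves three scalar statistics of the kernel. For every square-integrable symmetric kernel it is attained up to a factor polylogarithmic in $Mn$, and its i.i.d.\ case $M=1$ implies the general bound of Kaushik, Romberg and Muthukumar. We also show that the worst dependent sample is matched, within a factor of $4$, by choosing each point from $M$ independent candidates. For polynomial kernels on spherical or Gaussian data, dependence costs only polylogarithmic factors. As a result, the known low-degree approximation of inner-product kernel matrices on anisotropic Gaussian data remains valid when $M$ is exponential in a small power of the effective dimension.
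\end{abstract}

\section{Introduction}

Much of the theory of kernel methods in high dimensions rests on showing that the empirical kernel matrix $\bK=(k(x_i,x_j))_{i,j\le n}$ is close in operator norm to a simpler matrix. For inner-product kernels in dimension $d\asymp n$, the simpler matrix is an affine kernel matrix plus a ridge~\cite{elk}. When $n\asymp d^q$, a low-degree polynomial replaces the affine function~\cite{gmmm,pwz}. Kaushik, Romberg and Muthukumar~\cite{krm} derived results of this kind from a single inequality for general kernels. Let $z,x_1,\dots,x_n$ be i.i.d., and put $h(x)=\E_zk(x,z)$ and $G_{ij}=\E_z[k(x_i,z)k(z,x_j)]$. Their main theorem states that
\begin{equation}\label{eq:krm}
\begin{aligned}
\E\norm{\bK}\lesssim{}&\E\max_i|k(x_i,x_i)|+n\sqrt{\log n\,\E h(z)^2}+\sqrt{n\log n\,\E\norm{\bG}}\\
&+\log n\sqrt{n\E\max_i\,(k(z,x_i)-h(z))^2}.
\end{aligned}
\end{equation}

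The proof of~\eqref{eq:krm} uses independence twice, in a decoupling inequality and in the non-commutative Khintchine inequality. Training sets, however, are often pruned from a larger pool, collected adaptively, or drawn from a repulsive process to promote diversity. The density of such a sample with respect to an i.i.d.\ law is typically exponential in $n$, so a change of measure in~\eqref{eq:krm} gives nothing useful.

Our goal is to remove the independence assumption. Fix a probability space $(\cX,P)$ and an integer $M\ge1$. We call a random sample $x=(x_1,\dots,x_n)$ \emph{$M$-spread} if
\begin{equation}\label{eq:spread}
\P\{(x_i)_{i\in I}\in A\}\le M^{|I|}P^{\otimes I}(A)\qquad\text{for all }I\subseteq[n]\text{ and all measurable }A\subseteq\cX^I.
\end{equation}
The $1$-spread samples are exactly the i.i.d.\ samples from $P$. Here are three other examples. In the last two, the points are listed in uniformly random order, which does not affect $\norm{\bK}$, and we use $(n)_m:=n!/(n-m)!\ge(n/e)^m$.
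\begin{itemize}
\item \emph{Adaptive sampling.} If each $x_i$ has conditional density at most $M$ given its predecessors, then $x$ is $M$-spread. This includes Markov chains with bounded initial and transition densities, whether or not they mix.
\item \emph{Data selection.} Let any rule inspect $N_0$ i.i.d.\ points and keep $n$ of them. The $m$-point densities are at most $N_0^m/(n)_m$, so we may take $M=\lceil eN_0/n\rceil$.
\item \emph{Determinantal sampling.} A rank-$n$ projection kernel $H$ on $L^2(P)$ gives the $m$-point densities $\det(H(x_i,x_j))/(n)_m$. If $H(x,x)\le Cn$, Hadamard's inequality gives $M=\lceil eC\rceil$.
\end{itemize}

\paragraph{Contributions:} Our general results hold for every symmetric square-integrable kernel. No positivity, centering or smoothness is needed.

\textbf{(1)} Theorem~\ref{thm:main} bounds the off-diagonal part of $\bK$ for every $M$-spread sample in terms of three scalar statistics of $k$. Its case $M=1$ implies~\eqref{eq:krm}. A second form of the bound uses moments of order $p>2$ and has no factor of $\log n$ on its first two terms.

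\textbf{(2)} Theorem~\ref{thm:compare} takes the place of decoupling. It identifies the largest possible expected norm, within a factor of $4$, with the value of a selection problem on independent data. It also transfers every i.i.d.\ moment bound to $M$-spread data with a loss of $(M+1)^2$, which cannot be reduced below $M^2$.

\textbf{(3)} Theorem~\ref{thm:lower} shows that Theorem~\ref{thm:main} is sharp up to logarithmic factors for every $k$, $P$, $n$ and $M$. Proposition~\ref{prop:orders} shows that the comparison with i.i.d.\ data fails if~\eqref{eq:spread} is imposed only on sets of size $o(n)$.

\textbf{(4)} We bound Gegenbauer and Hermite kernel matrices with polylogarithmic dependence on $M$. Theorem~\ref{thm:gauss} then extends the approximation theorem of~\cite{krm} for Gaussian data with covariance $\bm\Sigma$, $\norm{\bm\Sigma}=1$, to all samples with $\log M\le(\tr\bm\Sigma)^c$, where $c>0$ depends only on $q$.

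\paragraph{Partial progress:} Our explicit upper and lower bounds differ by a factor of order at most $\sqrt{\log(eM)}\log(Mn)$, and we do not determine the optimal logarithms. Condition~\eqref{eq:spread} excludes some natural forms of dependence, such as repeated points when $P$ has no atoms. We also do not lower the approximation degree $\floor{4q/3}$ of~\cite{krm}.

\subsection{Related work}

\paragraph{Norms of kernel matrices:} The closest successors of~\eqref{eq:krm} are due to Fernandez and Zhu~\cite{fz} and Mao and Muthukumar~\cite{mm}. Both treat i.i.d.\ data and apply matrix concentration to the Gram matrix of the decoupled columns. In~\cite{fz} this removes the logarithm from the term involving the integral operator. Earlier bounds of a similar shape concern random submatrices~\cite{tropp08} and matrix U-statistics~\cite{mw}. The case $M=1$ of our bound~\eqref{eq:main2} is of this known type. The advance is the extension to every $M$ with a matching lower bound, together with the refinement~\eqref{eq:mainp}. We know of no earlier bound for general kernels under~\eqref{eq:spread}.

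\paragraph{Spread measures:} Condition~\eqref{eq:spread} is the product-space form of Talagrand's notion of a spread measure~\cite{tal}. Li~\cite{li} recently solved Talagrand's fractional discrete convexity problem. Fang and Wang~\cite{fw} used Li's argument to show that a random thinning of a spread set is stochastically dominated by a product measure. Inequality~\eqref{eq:thin} below is a version of this thinning theorem, and the underlying idea is theirs. We prove it in full because we need general spaces and several candidates per point. For sequentially generated samples, a coupling with a larger i.i.d.\ sample appears in~\cite{hrs}.

\paragraph{Quadratic empirical processes:} Proposition~\ref{prop:process} is related to the inequalities of Rudelson~\cite{rud} and Gu\'edon and Rudelson~\cite{gr}. In Euclidean space, higher moments were used to remove logarithms and to control submatrices in~\cite{glpt,tik}. Our proof is a sample compression argument in the sense of Littlestone and Warmuth~\cite{lw}. Burstein, Iosevich and Krause~\cite{bik} have used mirror descent corrections at a hierarchy of thresholds in this way for bounded orthonormal systems. We apply the method to a norm that measures the top $1/M$ fraction of a function.

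\subsection{Notation}

Matrices are bold, and $\norm{\cdot}$ is the operator norm when applied to a matrix or operator. We write $[n]=\{1,\dots,n\}$ and $x_I=(x_i)_{i\in I}$. For a vector $a$, $\norm a_{[n]}$ is the Euclidean norm of its $n$ entries of largest magnitude. For a matrix $\bm A$, $\norm{\bm A}_{[n]}$ is the largest operator norm of an $n\times n$ submatrix. A subscript on $\E$ names the variables being integrated. The symbol $\lesssim$ hides a universal constant, and $\lesssim_p$ hides a constant depending only on $p$. Throughout, $n\ge2$ and
\[
N:=Mn,\qquad \omega:=\log(eM).
\]

\section{Main result}

Let $k\in L^2(P\otimes P)$ be symmetric, and let $\bD=\bD(x)$ have entries $k(x_i,x_j)\one\{i\ne j\}$. Since $\norm{\bK}\le\max_i|k(x_i,x_i)|+\norm{\bD}$, it is enough to study $\bD$.

Let $\cQ_M$ be the set of probability measures $Q\le MP$. For $p\ge2$, define
\[
\norm g_{p,M}:=\sup_{Q\in\cQ_M}\norm g_{L^p(Q)}.
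\]
The supremum is attained by a measure $Q_g$ whose density is $M$ where $|g|$ exceeds its upper $1/M$-quantile, constant where $|g|$ equals it, and zero elsewhere. Let $p'=p/(p-1)$, and let $y_1,\dots,y_N,y_1',\dots,y_N'$ be i.i.d.\ from $P$. Our three statistics are
\begin{gather*}
\lambda_p:=\sup\Big\{\iint k(u,z)f(u)g(z)\,dQ(u)\,dQ'(z):\ Q,Q'\in\cQ_M,\ \norm f_{L^{p'}(Q)}\le1,\ \norm g_{L^{p'}(Q')}\le1\Big\},\\
\sigma_p^2:=\E\max_{i\le N}\norm{k(y_i,\cdot)}_{p,M}^2,\qquad\qquad
\sigma_*^2:=\E\max_{i,j\le N}k(y_i,y_j')^2,
\end{gather*}
where $f$ and $g$ range over bounded functions. When $M=1$, $\lambda_2$ is the norm of the integral operator $T$ of $k$ on $L^2(P)$. In general, $\lambda_2$ is the largest norm of that operator after both measures are reweighted by densities at most $M$.

\begin{theorem}[Kernel matrix upper bound for dependent data]\label{thm:main}
Every $M$-spread sample satisfies
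\begin{equation}\label{eq:main2}
\sqrt{\E\norm{\bD}^2}\lesssim n\lambda_2+\sqrt{\omega\log N}\,\big(\sqrt n\,\sigma_2+\sqrt{\log N}\,\sigma_*\big).
\end{equation}
Moreover, for every $p\in(2,4]$,
\begin{equation}\label{eq:mainp}
\sqrt{\E\norm{\bD}^2}\lesssim_p n\lambda_p+\omega\,\big(\sqrt n\,\sigma_p+\sqrt{\log N}\,\sigma_*\big).
\end{equation}
\end{theorem}

To recover~\eqref{eq:krm}, take $M=1$ in~\eqref{eq:main2}. The matrix $\bG$ has the same norm as the operator $\sum_ik(x_i,\cdot)\otimes k(x_i,\cdot)$, whose mean is $nT^2$. Hence $n\lambda_2^2\le\E\norm{\bG}$. We also have $\sigma_2^2=\E\max_iG_{ii}\le\E\norm{\bG}$ and
\[
\sigma_*^2\le 2n\E\max_i\,(k(z,x_i)-h(z))^2+2n\E h(z)^2 .
\]
Substituting these three estimates gives~\eqref{eq:krm}.

The proof has two ingredients. The first reduces the problem to independent data. For an integer $r\ge1$, let $(y_{i,a})_{i\le n,\,a\le r}$ be i.i.d.\ from $P$, and let
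\[
Y_r:=\max_{a_1,\dots,a_n\in[r]}\norm{\bD(y_{1,a_1},\dots,y_{n,a_n})}.
\]
This is the largest norm that can be produced by choosing each point from $r$ candidates.

\begin{theorem}[Comparison with independent data]\label{thm:compare}
For every $M$-spread sample $x$, every integer $r\ge1$, and every nondecreasing convex $\Phi\colon[0,\infty)\to[0,\infty)$,
\begin{equation}\label{eq:compare}
\E\Phi(\norm{\bD(x)})\le\E\Phi\big((1+M/r)^2\,Y_r\big).
\end{equation}
Moreover,
\[
\E Y_M\le\sup_{x\text{ is }M\text{-spread}}\E\norm{\bD(x)}\le4\E Y_M .
\]
\end{theorem}

For $r=1$, this compares $x$ with an i.i.d.\ sample of the same size, with constant $(M+1)^2$. No constant below $M^2$ is possible: take $n=2$, $k=\one_A\otimes\one_A$ with $P(A)=1/M$, and $x_1,x_2$ i.i.d.\ from $P(\cdot\mid A)$.

\begin{proof}
Put $\rho=r/M$ and $\theta=\rho/(1+\rho)$. Let $J\subseteq[n]$ be independent of $x$ and contain each index independently with probability $\theta$. Let $\bD_J$ be $\bD(x)$ with the rows and columns outside $J$ set to zero. We claim that
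\begin{equation}\label{eq:thin}
\P\{\norm{\bD_J}\le t\}\ge\P\{Y_r\le t\}\qquad\text{for all }t\ge0 .
\end{equation}

Fix $t$, let $F=\one\{Y_r\le t\}$, and assume that $\alpha:=\E F>0$. For $S\subseteq[n]$, let $g_S(u_S)$ be the expectation of $F$ after $y_{i,1}$ is set to $u_i$ for each $i\in S$. Define
\[
F_I(u_I):=\sum_{S\subseteq I}(-1)^{|I\setminus S|}g_S(u_S).
\]
This is the component of the Hoeffding decomposition of $F$ indexed by $\{(i,1):i\in I\}$. The function $F$ is invariant under permutations of the candidates for any one point. Hence the $r^{|I|}$ components indexed by the sets $\{(i,a_i):i\in I\}$ have the same norm, and orthogonality gives
\begin{equation}\label{eq:bessel}
\sum_{I\subseteq[n]}r^{|I|}\int F_I^2\,dP^{\otimes I}\le\E F^2=\alpha .
\end{equation}

Let $\chi_i=1$ for $i\in J$ and $\chi_i=-\rho$ otherwise. These variables are independent, with mean $0$ and variance $\rho$. Consider
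\[
W:=\sum_{I\subseteq[n]}F_I(x_I)\prod_{i\in I}\chi_i=\sum_{S\subseteq[n]}g_S(x_S)\prod_{i\in S}\chi_i\prod_{i\notin S}(1-\chi_i).
\]
The first expression, together with~\eqref{eq:spread} and~\eqref{eq:bessel}, gives
\[
\E W=F_\emptyset=\alpha,\qquad \E W^2=\sum_I\rho^{|I|}\E F_I(x_I)^2\le\sum_I(\rho M)^{|I|}\int F_I^2\,dP^{\otimes I}\le\alpha .
\]
In the second expression, only sets $S\supseteq J$ contribute. For such a set, the substitution $y_{i,1}=x_i$, $i\in S$, forces $Y_r\ge\norm{\bD_J}$, because the norm of a matrix is at least that of any submatrix. So $W=0$ whenever $\norm{\bD_J}>t$. By the Cauchy--Schwarz inequality,
\[
\P\{\norm{\bD_J}\le t\}\ge\P\{W\ne0\}\ge\frac{(\E W)^2}{\E W^2}\ge\alpha,
\]
which proves~\eqref{eq:thin}.

Since $\bD(x)$ has zero diagonal, $\bD(x)=\theta^{-2}\E_J\bD_J$. Jensen's inequality and~\eqref{eq:thin} now give~\eqref{eq:compare}, as $\theta^{-1}=1+M/r$. Taking $r=M$ gives the factor $4$. Finally, the sample that attains $Y_M$ is itself $M$-spread, by a union bound over the $M^{|I|}$ choices of $(a_i)_{i\in I}$.
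\end{proof}

Bounding $Y_M$ by the norm of the kernel matrix of all $N$ candidates would cost a power of $M$. The second ingredient avoids this loss. Call a finite-dimensional normed space $E$ \emph{$\beta$-regular}, for $\beta\ge1$, if there is a convex function $\Psi\colon E\to\R$ such that, for all $a,b\in E$,
\begin{equation}\label{eq:regular}
\norm a^2\le\Psi(a)\le8\norm a^2,\qquad\Psi(a+b)+\Psi(a-b)\le2\Psi(a)+\beta\norm b^2 .
\end{equation}
We write $\norm{\cdot}_*$ for the dual norm. The following estimate is proved in Appendix~\ref{app:process}.

\begin{proposition}\label{prop:process}
Let $\cX$ be finite, let $E$ be $\beta$-regular, and let $\phi\colon\cX\to E$. Fix $p\in[2,4]$, and put $\kappa=\sup_{\norm v_*\le1}\norm{\ip{\phi(\cdot)}v}_{p,M}$. Let $\Lambda=\log N$ if $p=2$ and $\Lambda=\omega$ if $p>2$. Then
\[
\E\sup_{\norm v_*\le1}\big\lVert(\ip{\phi(y_i)}v)_{i\le N}\big\rVert_{[n]}^2\lesssim_p n\kappa^2+\beta\Lambda\E\max_{i\le N}\norm{\phi(y_i)}^2 .
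\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $y=(y_1,\dots,y_N)$. Theorem~\ref{thm:compare} with $r=M$ gives $\E\norm{\bD(x)}^2\le16\E\norm{\bD(y)}_{[n]}^2$. Let $\bm D$ be diagonal with independent Bernoulli$(1/2)$ entries, so that $\bD(y)=4\E_{\bm D}[\bm D\bD(y)(\bm I-\bm D)]$. For fixed $\bm D$, the matrix in brackets has the law of $\bm D\widetilde{\bK}(\bm I-\bm D)$, where $\widetilde{\bK}:=(k(y_i,y_j'))_{i,j\le N}$. Therefore $\E\norm{\bD(x)}^2\le256\E\norm{\widetilde{\bK}}_{[n]}^2$. Both claims will follow once we show that
\begin{equation}\label{eq:goal}
\E\norm{\widetilde{\bK}}_{[n]}^2\lesssim_p n^2\lambda_p^2+\omega\Lambda\big(n\sigma_p^2+\sigma_*^2\log N\big),\qquad p\in[2,4].
\end{equation}

\paragraph{Reduction to a finite space:} Choose increasing finite $\sigma$-fields $\cF_m$ on $\cX$ such that $k_m:=\E[k\mid\cF_m\otimes\cF_m]\to k$ in $L^2$. Regard $k_m$ as a kernel on the atoms of $\cF_m$ that have positive mass. Test functions and densities on this finite space are $\cF_m$-measurable, so they have the same double integral against $k_m$ as against $k$. Thus $\lambda_p$ does not increase. By duality, the same observation bounds $u\mapsto\norm{k_m(u,\cdot)}_{p,M}$ by the conditional expectation of $u\mapsto\norm{k(u,\cdot)}_{p,M}$ given $\cF_m$. Jensen's inequality then shows that $\sigma_p$ and $\sigma_*$ do not increase. The left side of~\eqref{eq:goal} is continuous in $k\in L^2$. We may therefore assume that $\cX$ is finite and that $P$ has full support.

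By Lemma~\ref{lem:regular}, the spaces $E_1=(\R^N,\norm\cdot_{[n]})$ and $E_2=(\R^{\cX},\norm\cdot_{p,M})$ are $64\omega$-regular. The dual unit ball $B_1$ of $E_1$ is the convex hull of the Euclidean unit vectors with at most $n$ nonzero entries. The dual unit ball $B_2$ of $E_2$ is the closed convex hull of the functionals $g\mapsto\int gf\,dQ$ with $Q\in\cQ_M$ and $\norm f_{L^{p'}(Q)}\le1$.

\paragraph{Integrating over the rows:} We have $\norm{\widetilde{\bK}}_{[n]}=\sup_{v\in B_1}\norm{\widetilde{\bK}v}_{[n]}$. Condition on $y'$, and apply Proposition~\ref{prop:process} in $E_1$ to $\phi(u)=(k(u,y_j'))_{j\le N}$. This gives
\begin{equation}\label{eq:rows}
\E_y\norm{\widetilde{\bK}}_{[n]}^2\lesssim_p n\,\kappa(y')^2+\omega\Lambda\E_y\max_i\norm{\phi(y_i)}_{[n]}^2,\qquad
\kappa(y'):=\sup_{v\in B_1}\Big\lVert\sum_jv_jk(\cdot,y_j')\Big\rVert_{p,M}.
\end{equation}

\paragraph{Bounding $\kappa(y')$:} Let $\psi(z)=k(\cdot,z)\in E_2$. Exchanging two suprema gives
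\[
\kappa(y')=\sup_{w\in B_2}\big\lVert(\ip{\psi(y_j')}w)_{j\le N}\big\rVert_{[n]} .
\]
The description of $B_2$ shows that $\sup_{w\in B_2}\norm{\ip{\psi(\cdot)}w}_{p,M}=\lambda_p$. A second application of Proposition~\ref{prop:process}, now in $E_2$, yields
\begin{equation}\label{eq:columns}
\E\kappa(y')^2\lesssim_p n\lambda_p^2+\omega\Lambda\sigma_p^2 .
\end{equation}

\paragraph{Bounding the largest row:} Condition on $y$. Put $s_i=\norm{k(y_i,\cdot)}_{2,M}$ and $\zeta_{ij}=k(y_i,y_j')^2\one\{|k(y_i,y_j')|>s_i\}$. Then $\norm{\phi(y_i)}_{[n]}^2\le ns_i^2+\sum_j\zeta_{ij}$, and Lemma~\ref{lem:tail} gives $\E_{y'}\sum_j\zeta_{ij}\le ns_i^2$. Independent positive semidefinite $N\times N$ matrices $\bm Z_j$ satisfy
\[
\E\Big\lVert\sum_j\bm Z_j\Big\rVert\lesssim\Big\lVert\sum_j\E\bm Z_j\Big\rVert+\log N\,\E\max_j\norm{\bm Z_j}
\]
by~\cite[Theorem 5.1]{tropp16}. Apply this to $\bm Z_j=\operatorname{diag}(\zeta_{1j},\dots,\zeta_{Nj})$ and then average over $y$. We obtain
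\begin{equation}\label{eq:maxrow}
\E\max_i\norm{\phi(y_i)}_{[n]}^2\lesssim n\sigma_2^2+\sigma_*^2\log N .
\end{equation}
Since $\sigma_2\le\sigma_p$, inequalities \eqref{eq:rows}--\eqref{eq:maxrow} prove~\eqref{eq:goal}.
\end{proof}

\subsection{Lower bound}

Each of the three statistics in~\eqref{eq:main2} is needed, whatever the kernel.

\begin{theorem}[Kernel matrix lower bound for dependent data]\label{thm:lower}
For every $P$, $k$, $n$ and $M$ as above, there is an $M$-spread sample with
\[
\sqrt{\E\norm{\bD}^2}\gtrsim n\lambda_2+\sqrt n\,\sigma_2+\sigma_* .
\]
\end{theorem}

\begin{proof}
It suffices to construct one sample for each term. Let $n_1=\floor{n/2}$ and $n_2=n-n_1$, both of which are at least $n/3$. Let $\bm A=(k(x_i,x_j))_{i\le n_1<j}$, so that $\norm{\bD}\ge\norm{\bm A}$.

For the first term, fix $Q,Q'\in\cQ_M$. Draw the first $n_1$ points from $Q$ and the others from $Q'$, all independently. Averaging $\bm A^\top\bm A$ over the first $n_1$ points gives $n_1$ times the Gram matrix of the functions $k(\cdot,x_j)$ in $L^2(Q)$. Two applications of Jensen's inequality give
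\[
\E\norm{\bm A}^2\ge n_1\E\Big\lVert\sum_{j>n_1}k(\cdot,x_j)\otimes k(\cdot,x_j)\Big\rVert\ge n_1n_2\norm{T_{Q,Q'}}^2,
\]
where $T_{Q,Q'}\colon L^2(Q')\to L^2(Q)$ has kernel $k$. The supremum of $\norm{T_{Q,Q'}}$ is $\lambda_2$.

For the second term, let $s(u)=\norm{k(u,\cdot)}_{2,M}$. For each $i\le n_1$, let $x_i$ maximize $s$ among $M$ fresh candidates from $P$. Let $x^*$ maximize $s$ among $x_1,\dots,x_{n_1}$, and draw the remaining points conditionally independently from $Q_{k(x^*,\cdot)}$. Each point has conditional density at most $M$ given its predecessors, so the sample is $M$-spread. The row of $x^*$ gives
\[
\E\norm{\bm A}^2\ge n_2\E\max_{i\le Mn_1}s(y_i)^2\ge n_2\sigma_2^2/3 .
\]
The last step covers $[N]$ by three sets of size $Mn_1$.

For the third term, use the sample that attains $Y_M$. We have $Y_M\ge|k(y_{i,a},y_{j,b})|$ for all $i\le n_1<j$ and $a,b\in[M]$. Covering an $N\times N$ array by nine blocks of size $Mn_1\times Mn_2$ gives $\E Y_M^2\ge\sigma_*^2/9$.
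\end{proof}

A trace computation involves only $O(\log n)$ points at a time, which might suggest that~\eqref{eq:spread} is needed only for small sets $I$. This is false.

\begin{proposition}\label{prop:orders}
Let $1\le m=o(n)$. For all large $n$ there are $P$, $k$ and a sample $x$ such that~\eqref{eq:spread} holds with $M=2$ whenever $|I|\le m$, and yet $\E\norm{\bD(x)}/\E Y_1\to\infty$.
\end{proposition}

\begin{proof}
Let $P$ be uniform on $[n^3]\times\{\pm1\}^{n^3}$, and let $k((a,u),(b,w))=u_bw_a$. The first coordinates of $n$ i.i.d.\ points are distinct with probability at least $1-1/n$. Given this event, the entries $\Delta_{ij}$, $i<j$, are independent uniform signs. Hence $\E Y_1\lesssim\sqrt n$.

Condition on this event and reweight the law by $\prod_{i<j}(1+\epsilon\Delta_{ij})$, where $\epsilon^{-2}=32m\log(en/m)$. The entries become independent signs with mean $\epsilon$. Write $S_I=\sum_{i<j,\ i,j\in I}\Delta_{ij}$. Integrating out the sign vector of a point removes every factor that involves that point. So $x_I$ has density at most $(1+o(1))e^{\epsilon S_I}$.

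If $1\le|I|\le m$, then $\E S_I\le|I|/(4\epsilon)$, and Hoeffding's inequality gives
\[
\P\{S_I>|I|/(2\epsilon)\}\le e^{-1/(16\epsilon^2)}=(en/m)^{-2m}.
\]
There are at most $(en/m)^m$ such sets. Also, $\norm{\bD}\ge2S_{[n]}/n$, and the right side has mean $\epsilon(n-1)$ and variance at most $2$. Thus, with probability $1-o(1)$, we have $\norm{\bD}\ge\epsilon n/2$ and $\epsilon S_I\le|I|/2$ for all $|I|\le m$. Condition on this event as well. Then $x_I$ has density at most $(1+o(1))e^{|I|/2}\le2^{|I|}$ for $1\le|I|\le m$. Since $\epsilon\sqrt n\to\infty$, the claim follows.
\end{proof}

\section{Applications of Theorem~\ref{thm:main}}

In this section $P$ is a Gaussian measure, or the uniform measure on a sphere or on the Boolean hypercube. In each case, polynomials $g$ of degree at most $\ell$ satisfy the hypercontractive inequality~\cite{beckner,odonnell}
\begin{equation}\label{eq:hyper}
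\norm g_{L^s(P)}\le(s-1)^{\ell/2}\norm g_{L^2(P)},\qquad s\ge2 .
\end{equation}
It reduces the statistics in Theorem~\ref{thm:main} to quantities computed under $P$.

\begin{lemma}\label{lem:poly}
Let $k$ be a symmetric polynomial of degree at most $\ell$ in each argument. Put $s=2+\log N$ and $\nu=(\E\norm{k(y_1,\cdot)}_{L^2(P)}^s)^{1/s}$. Every $M$-spread sample satisfies
\[
\sqrt{\E\norm{\bD}^2}\lesssim_\ell\omega^\ell\,n\norm T+\omega^{(\ell+3)/2}\sqrt n\,\nu .
\]
In addition, $\nu\lesssim_\ell(\log N)^{\ell/2}\norm k_{L^2(P\otimes P)}$.
\end{lemma}

\begin{proof}
Let $V\subseteq L^2(P)$ be the space of polynomials of degree at most $\ell$, and let $t=4+2\log M$. For $g\in V$,
\[
\norm g_{4,M}\le M^{1/t}\norm g_{L^t(P)}\lesssim_\ell\omega^{\ell/2}\norm g_{L^2(P)} .
\]
Hence, if $Q\in\cQ_M$ and $\norm f_{L^{4/3}(Q)}\le1$, the functional $g\mapsto\int gf\,dQ$ on $V$ is represented by an element of $V$ of norm $\lesssim_\ell\omega^{\ell/2}$. Since $k\in V\otimes V$, this gives $\lambda_4\lesssim_\ell\omega^\ell\norm T$. Bounding maxima by $\ell_s$ norms and using $N^{1/s}\le e$, we also get
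\[
\sigma_4\lesssim_\ell\omega^{\ell/2}\nu,\qquad\sigma_*\lesssim\norm k_{L^s(P\otimes P)}\lesssim_\ell(\log N)^{\ell/2}\nu .
\]
Now apply~\eqref{eq:mainp} with $p=4$, and use $\log N\le\omega\log(en)$ and $\log^{\ell+1}(en)\lesssim_\ell n$. For the bound on $\nu$, Minkowski's inequality gives $\nu^2\le\int\norm{k(\cdot,z)}_{L^s(P)}^2\,dP(z)$, and~\eqref{eq:hyper} applies to the integrand.
\end{proof}

\subsection{Gegenbauer polynomial kernels}

Let $P$ be uniform on the sphere of radius $\sqrt d$ in $\R^d$, $d\ge3$. Let $k(u,z)=Q_\ell^{(d)}(\ip uz)$ be the Gegenbauer kernel of degree $\ell\ge1$, normalized so that $k(u,u)=1$.

\begin{corollary}\label{cor:gegenbauer}
Every $M$-spread sample satisfies
\[
\sqrt{\E\norm{\bD}^2}\lesssim_\ell\omega^\ell\,nd^{-\ell}+\omega^{(\ell+3)/2}\sqrt{nd^{-\ell}} .
\]
In particular, if $n\asymp d^q$ with $q<\ell$ and $\log M=o(d^{(\ell-q)/(\ell+3)})$, then $\E\norm{\bD}\to0$.
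\end{corollary}

For bounded $M$, this is the bound of~\cite[Corollary 1]{krm} without its logarithmic factors and without independence. By Theorem~\ref{thm:lower} with $M=1$, i.i.d.\ data attain this rate.

\begin{proof}
Let $B\asymp_\ell d^\ell$ be the dimension of the space of spherical harmonics of degree $\ell$. The operator $T$ is $1/B$ times the projection onto this space, and $\norm{k(u,\cdot)}_{L^2(P)}^2=1/B$ for every $u$; see~\cite{gmmm}. Apply Lemma~\ref{lem:poly} with $\norm T=1/B$ and $\nu=B^{-1/2}$.
\end{proof}

\subsection{Hermite polynomial kernels}

Let $P=\mathcal N(0,\bm\Sigma)$ and $\tau_j=\tr(\bm\Sigma^j)$. Write $\bD^{(\ell)}$ for the off-diagonal matrix of the kernel $k(u,z)=\He_\ell(\ip uz/\sqrt{\tau_2})$, where $\He_\ell$ is the probabilist's Hermite polynomial.

\begin{corollary}\label{cor:hermite}
Every $M$-spread sample satisfies
\[
\sqrt{\E\norm{\bD^{(\ell)}}^2}\lesssim_\ell(\log N)^{\ell+3/2}\Big(\sqrt n+n\,(\tau_4/\tau_2^2)^{\ell/4}\Big).
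\]
\end{corollary}

\begin{proof}
Let $u,u',z$ be i.i.d.\ from $P$. The variable $\ip uz/\sqrt{\tau_2}$ is a centered quadratic Gaussian polynomial of variance $1$, so $\norm k_{L^2}\lesssim_\ell1$ by~\eqref{eq:hyper}. By~\cite[Lemma 5]{krm}, there are constants $a_{j\ell}$ depending only on $j$ and $\ell$ such that
\[
G(u,u'):=\E_z[k(u,z)k(z,u')]=\sum_{j=0}^{\floor{\ell/2}}a_{j\ell}\Big(\frac{u^\top\bm\Sigma u}{\tau_2}-1\Big)^j\Big(\frac{u'^\top\bm\Sigma u'}{\tau_2}-1\Big)^j\Big(\frac{u^\top\bm\Sigma u'}{\tau_2}\Big)^{\ell-2j}.
\]
Each expression in parentheses is a centered quadratic Gaussian polynomial of variance at most $2\tau_4/\tau_2^2$. H\"older's inequality and~\eqref{eq:hyper} give $\norm T^4\le\tr T^4=\E G(u,u')^2\lesssim_\ell(\tau_4/\tau_2^2)^\ell$. Now apply Lemma~\ref{lem:poly} and use $\omega\lesssim\log N$.
\end{proof}

\section{Kernel matrix approximation in the polynomial regime}

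Keep $P=\mathcal N(0,\bm\Sigma)$, normalize $\norm{\bm\Sigma}=1$, and write $\tau=\tau_1$. Suppose that $n\asymp\tau^q$ for a fixed $q>0$, and put $q_0=\floor{4q/3}$ and $q_1=\floor{2q}$. Let $\bK$ be the matrix of the kernel $f(\ip uz/\tau)$, where $f$ is $C^{q_1+1}$ near $0$ and Lipschitz near $1$. Define $c_{j\ell}$ by $t^\ell=\sum_{j\le\ell}c_{j\ell}\He_j(t)$. The approximation introduced in~\cite{krm} is
\begin{gather*}
\bar{\bK}:=\big(\bar k(x_i,x_j)\big)_{i,j\le n}+\Big(f(1)-\sum_{\ell=0}^{q_0}\frac{f^{(\ell)}(0)}{\ell!}\Big)\bm I,\\
\bar k(u,z):=\sum_{\ell=0}^{q_1}\frac{f^{(\ell)}(0)}{\ell!}\Big(\frac{\sqrt{\tau_2}}\tau\Big)^\ell\sum_{j=0}^{\min(\ell,q_0)}c_{j\ell}\He_j\Big(\frac{\ip uz}{\sqrt{\tau_2}}\Big).
\end{gather*}
The kernel $\bar k$ has degree at most $q_0$. It depends on the reference law but not on the joint law of the sample. The next theorem is proved in Appendix~\ref{app:gauss}.

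\begin{theorem}\label{thm:gauss}
Let $\delta=\min\{\frac12(q_1+1)-q,\ \frac34(q_0+1)-q,\ \frac12\}>0$. If $\tau$ is large and $\log M\le\tau^{1/4}$, then every $M$-spread sample satisfies
\[
\norm{\bK-\bar{\bK}}\le C(\log N)^{q_1+2}\,\tau^{-\delta}
\]
with probability at least $1-C/\log N$. Here $C$ depends only on $f$, $q$ and the constants in $n\asymp\tau^q$. In particular, $\norm{\bK-\bar{\bK}}\to0$ in probability whenever $\log M=o(\tau^{\delta/(q_1+2)})$.
\end{theorem}

The case $M=1$ is~\cite[Theorem 3]{krm}, with the same exponent $\delta$. For data selection, the theorem says that the approximation holds for every way of choosing $n$ points from a Gaussian pool of size $\exp(\tau^c)$, provided $0<c<\delta/(q_1+2)$. The rule making the choice may know the kernel and all the labels.

\appendix

\section{Auxiliary lemmas}

\begin{lemma}\label{lem:tail}
If $t\ge\norm g_{p,M}$, then $M\int|g|^p\one\{|g|>t\}\,dP\le t^p$.
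\end{lemma}

\begin{proof}
Let $A=\{|g|>t\}$. If $P(A)\ge1/M$, then $P(\cdot\mid A)\in\cQ_M$, which would give $\norm g_{p,M}>t$. So $P(A)<1/M$, and some $Q\in\cQ_M$ has density $M$ on $A$. The left side is at most $\int|g|^p\,dQ\le t^p$.
\end{proof}

\begin{lemma}\label{lem:regular}
Let $P$ have full support on a finite set $\cX$, and let $p\in[2,4]$. Then $(\R^{\cX},\norm\cdot_{p,M})$ is $64\omega$-regular. So is $(\R^N,\norm\cdot_{[n]})$.
\end{lemma}

\begin{proof}
Let $s=4+2\log M$, so that $s\ge p$ and $M^{2/s}\le e$. Define the convex function
\[
\Psi(g):=2\inf_{g=g_1+g_2}\Big(M^{2/p}\norm{g_1}_{L^p(P)}^2+e\norm{g_2}_{L^s(P)}^2\Big).
\]
For $Q\in\cQ_M$ and any such decomposition,
\[
\norm g_{L^p(Q)}\le\norm{g_1}_{L^p(Q)}+\norm{g_2}_{L^s(Q)}\le M^{1/p}\norm{g_1}_{L^p(P)}+\sqrt e\,\norm{g_2}_{L^s(P)} .
\]
Hence $\norm g_{p,M}^2\le\Psi(g)$. Conversely, take $t=\norm g_{p,M}$ and $g_1=g\one\{|g|>t\}$. Lemma~\ref{lem:tail} gives $\Psi(g)\le2(1+e)t^2\le8t^2$.

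For every $r\ge2$, the space $L^r$ satisfies $\norm{a+b}^2+\norm{a-b}^2\le2\norm a^2+2(r-1)\norm b^2$; see~\cite{bcl}. Apply this with $r=p$ and $r=s$ to optimal decompositions of $a$ and $b$. We obtain
\[
\Psi(a+b)+\Psi(a-b)\le2\Psi(a)+2(s-1)\Psi(b)\le2\Psi(a)+16s\norm b_{p,M}^2,
\]
and $16s\le64\omega$. For the last claim, note that $\norm a_{[n]}=\sqrt n\,\norm a_{2,M}$ under the uniform measure on $[N]$, and that rescaling a norm preserves regularity.
\end{proof}

\section{Proof of Proposition~\ref{prop:process}}\label{app:process}

Write $Z$ for the supremum inside the expectation. We approximate the maximizing functional at each dyadic accuracy by a functional that depends on few sample points, and then take a weighted union bound over these approximations.

\subsection{Truncation and scales}

Let $R^2=2\E\max_{i\le N}\norm{\phi(y_i)}^2$, which we may assume is positive. By Markov's inequality, $\max_i\norm{\phi(y_i)}\le R$ with probability at least $1/2$. The events $\{\norm{\phi(y_i)}>R\ge\max_{j\ne i}\norm{\phi(y_j)}\}$ are disjoint, so independence gives
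\[
\frac{R^2}2\ge\frac12\sum_{i\le N}\E\big[\norm{\phi(y_i)}^2\one\{\norm{\phi(y_i)}>R\}\big].
\]
Thus the points with $\norm{\phi(y_i)}>R$ contribute at most $R^2$ to $\E Z$. Replacing $\phi$ by $\phi\one\{\norm\phi\le R\}$ does not increase $\kappa$, so we may assume that $\norm\phi\le R$.

Put $t_0=32\kappa+R/\sqrt n$ and $t_j=2^jt_0$. It suffices to prove that
\begin{equation}\label{eq:process-goal}
\E Z\lesssim_p nt_0^2+\beta\Lambda R^2 .
\end{equation}
If $t_0>R$, then $Z\le nt_0^2$ and we are done. Otherwise, let $L$ be the largest index with $t_L\le R$, and note that $2^L\le\sqrt n$.

\subsection{Compressing the maximizer}

Choose a maximizer $v$ as a function of $y_1,\dots,y_N$. Draw further independent points $y_{N+1},\dots,y_{2N}$ from $P$, and write $a_i=\phi(y_i)$ for $i\le2N$.

For each $\xi\in E$, fix a subgradient $w(\xi)$ of $\Psi$ at $\xi$. Combining $\Psi(\xi-b)\ge\Psi(\xi)-\ip b{w(\xi)}$ with~\eqref{eq:regular} gives
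\begin{equation}\label{eq:descent}
\Psi(\xi+b)\le\Psi(\xi)+\ip b{w(\xi)}+\beta\norm b^2 .
\end{equation}
If $\norm\xi\le1$, then $\norm{w(\xi)}_*\le32$, because $\ip b{w(\xi)}\le\Psi(\xi+b)\le32$ whenever $\norm b\le1$.

Start from $\xi=0$ and run stages $j=L,L-1,\dots,0$, carrying $\xi$ from each stage to the next. In stage $j$, as long as some $i\le2N$ has $|\ip{a_i}{v-w(\xi)}|>t_j$, update
\[
\xi\leftarrow\xi\pm\frac{t_j}{2\beta R^2}\,a_i,
\]
using the sign of $\ip{a_i}{v-w(\xi)}$. By~\eqref{eq:descent}, each such update lowers the potential $\Psi(\xi)-\ip\xi v$ by at least $t_j^2/(4\beta R^2)$. The potential starts at $0$ and is always at least $\norm\xi^2-\norm\xi\ge-1/4$. Hence the procedure stops, $\norm\xi\le1$ throughout, and the numbers $m_j$ of updates in the stages satisfy
\begin{equation}\label{eq:budget}
\sum_{j=0}^Lm_jt_j^2\le\beta R^2 .
\end{equation}
At the end of stage $j$,
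\begin{equation}\label{eq:accuracy}
|\ip{a_i}{v-w(\xi)}|\le t_j\qquad\text{for all }i\le2N .
\end{equation}

\subsection{A union bound over codes}

A \emph{code of level $j$} is an array $c=(c_{h,i,\epsilon})$ of nonnegative integers, indexed by $j\le h\le L$, $i\le2N$ and $\epsilon=\pm1$. It determines
\[
\xi_c:=\sum_{h,i,\epsilon}c_{h,i,\epsilon}\frac{\epsilon\,t_h}{2\beta R^2}\,a_i,\qquad H_c:=\{u\in\cX:|\ip{\phi(u)}{w(\xi_c)}|>2t_j\}.
\]
Let $|c|$ be the sum of the entries of $c$. For a fixed code, $H_c$ depends only on the sample points that $c$ uses, and there are at most $|c|$ of them. Define
\[
X_c:=\#\{i\le N:y_i\in H_c\},\qquad X_c':=\#\{i>N:y_i\in H_c\}.
\]
Given the points that $c$ uses, the other points fall in $H_c$ independently with probability $P(H_c)$. For any fixed $\gamma_j\ge e$, the binomial moment generating function therefore gives
\begin{equation}\label{eq:mgf}
\E\exp\big[(X_c-|c|)\log\gamma_j-\gamma_jNP(H_c)\big]\le1,\qquad
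\E\exp\big[\tfrac12NP(H_c)-\tfrac12|c|-X_c'\big]\le1 .
\end{equation}

Put $z_h=8^{-h}/(3M)$. The weights $\pi(c)=\prod_{h,i,\epsilon}(1-z_h)z_h^{c_{h,i,\epsilon}}$ sum to one over the codes of level $j$. Let $\ell(c)=\log(1/\pi(c))$. Define $U_j$ by letting $e^{U_j}-1$ be the $\pi$-average of the first exponential in~\eqref{eq:mgf}, and define $U_j'$ in the same way from the second. These variables are nonnegative, and their means are at most $\log2$ by Jensen's inequality. Simultaneously for all codes of level $j$, we have
\begin{align}
X_c&\le|c|+\frac{\gamma_jNP(H_c)+\ell(c)+U_j}{\log\gamma_j},\label{eq:upper-count}\\
NP(H_c)&\le|c|+2X_c'+2\ell(c)+2U_j' .\label{eq:lower-count}
\end{align}
Since $t_L\le R$, we also have $\E\sum_jt_j^2(U_j+U_j')\lesssim R^2$.

Let $c_j$ be the code that records the updates made in stages $L,\dots,j$. By~\eqref{eq:accuracy},
\begin{equation}\label{eq:sandwich}
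\#\{i\le N:|\ip{a_i}v|>3t_j\}\le X_{c_j},\qquad X_{c_j}'\le\#\{i>N:|\ip{a_i}v|>t_j\}.
\end{equation}
Each value $|\ip{a_i}v|$ is either at most $3t_0$ or lies in $(3t_j,6t_j]$ for some $j\le L$. As $Z$ is a sum of $n$ of their squares,
\begin{equation}\label{eq:layers}
Z\le9nt_0^2+36\sum_{j=0}^Lt_j^2X_{c_j} .
\end{equation}
Finally, $\log\frac1{1-z}\le\frac32z$ for $0\le z\le\frac13$, and $\sum_{j\le h}t_j^2\le\frac43t_h^2$. Together with~\eqref{eq:budget}, these give
\begin{equation}\label{eq:length}
|c_j|\le\ell(c_j)\le\sum_{h=j}^L\big(m_h\log(3M8^h)+2n8^{-h}\big),\qquad\sum_jt_j^2|c_j|\le\tfrac43\beta R^2 .
\end{equation}

\subsection{Concluding the argument}

\paragraph{The case $p=2$:} Take $\gamma_j=e$. Inequalities~\eqref{eq:upper-count}, \eqref{eq:lower-count} and~\eqref{eq:length} give $X_{c_j}\lesssim X_{c_j}'+\ell(c_j)+U_j+U_j'$. Since $8^L\le n^{3/2}$, exchanging sums in~\eqref{eq:length} and using~\eqref{eq:budget} gives
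\[
\sum_jt_j^2\ell(c_j)\lesssim\sum_ht_h^2\big(m_h\log N+n8^{-h}\big)\lesssim\beta R^2\log N+nt_0^2 .
\]
The maximizer $v$ is independent of $y_{N+1},\dots,y_{2N}$, and $\norm{\ip\phi v}_{2,M}\le\kappa\le t_0$. By~\eqref{eq:sandwich} and Lemma~\ref{lem:tail},
\[
\E\Big[\sum_jt_j^2X_{c_j}'\Bigm|y_1,\dots,y_N\Big]\le\frac43N\int\ip\phi v^2\one\{|\ip\phi v|>t_0\}\,dP\le\frac43nt_0^2 .
\]
Substituting into~\eqref{eq:layers} proves~\eqref{eq:process-goal}.

\paragraph{The case $p>2$:} Take $\gamma_j=e\,2^{j(p-2)/2}$, so that $\log\gamma_j\gtrsim_p1+j$. Since $\norm{\xi_{c_j}}\le1$, we have $\norm{\ip\phi{w(\xi_{c_j})}}_{p,M}\le32\kappa\le t_0$. Lemma~\ref{lem:tail} then gives $NP(H_{c_j})\le n2^{-jp}$, and hence
\[
\sum_jt_j^2\gamma_jNP(H_{c_j})\le e\,nt_0^2\sum_j2^{-j(p-2)/2}\lesssim_p nt_0^2 .
\]
Using $\sum_{j\le h}t_j^2/(1+j)\lesssim t_h^2/(1+h)$ with~\eqref{eq:length} and~\eqref{eq:budget}, we also get
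\[
\sum_j\frac{t_j^2\ell(c_j)}{\log\gamma_j}\lesssim_p\sum_ht_h^2\Big(m_h\frac{\log(3M8^h)}{1+h}+n8^{-h}\Big)\lesssim\beta R^2\omega+nt_0^2 .
\]
Substituting these bounds and~\eqref{eq:length} into~\eqref{eq:upper-count} and~\eqref{eq:layers} proves~\eqref{eq:process-goal}. \qed

\section{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

Constants in this proof may depend on the same quantities as $C$. The normalization $\norm{\bm\Sigma}=1$ gives $1\le\tau_4\le\tau_2\le\tau$. For independent $u,z\sim P$, the variables $\ip uz/\tau$ and $\ip uu/\tau-1$ are centered quadratic Gaussian polynomials of variance at most $2/\tau$. Put $\eta=C_0\tau^{-1/2}\log N$, where $C_0$ is a large constant. By~\eqref{eq:hyper} and Markov's inequality, each of these variables exceeds $\eta$ in magnitude with probability at most $N^{-3}$. Applying~\eqref{eq:spread} with $|I|\le2$, we see that the event
\[
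\mathcal E:=\Big\{\max_{i,j}\big|\ip{x_i}{x_j}/\tau-\one\{i=j\}\big|\le\eta\Big\}
\]
fails with probability at most $n^2M^2N^{-3}=1/N$. The assumption on $M$ ensures that $\eta\to0$.

\subsection{Off-diagonal part}

On $\mathcal E$, Taylor's theorem shows that the off-diagonal part of $\bK-\bar{\bK}$ equals $\bm R+\bm S$, where
\[
\bm R:=\sum_{q_0<j\le\ell\le q_1}\frac{f^{(\ell)}(0)}{\ell!}\Big(\frac{\sqrt{\tau_2}}\tau\Big)^\ell c_{j\ell}\,\bD^{(j)}
\]
and every entry of $\bm S$ is $O(\eta^{q_1+1})$. Hence $\norm{\bm S}\lesssim n\eta^{q_1+1}\lesssim(\log N)^{q_1+1}\tau^{-\delta}$.

We bound $\bm R$ without conditioning on $\mathcal E$. Since $\sqrt{\tau_2}/\tau\le1$, Corollary~\ref{cor:hermite} gives
\[
\sqrt{\E\norm{\bm R}^2}\lesssim(\log N)^{q_1+3/2}\sum_{q_0<j\le q_1}\big(\tau^{(q-j)/2}+\tau^{q-3j/4}\big)\lesssim(\log N)^{q_1+3/2}\tau^{-\delta}.
\]
The last step uses $(q-j)/2\le q-3j/4\le-\delta$ for $q_0<j\le2q$. By Markov's inequality, $\norm{\bm R}\lesssim(\log N)^{q_1+2}\tau^{-\delta}$ with probability at least $1-1/\log N$.

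\subsection{Diagonal part}

On $\mathcal E$, the Lipschitz condition gives $K_{ii}=f(1)+O(\eta)$. For $\ell\le q_0$, the $\ell$-th term of $\bar k(x_i,x_i)$ is
\[
\frac{f^{(\ell)}(0)}{\ell!}\Big(\frac{\ip{x_i}{x_i}}\tau\Big)^\ell=\frac{f^{(\ell)}(0)}{\ell!}+O(\eta).
\]
For $j\le q_0<\ell$, we have $|\He_j(\ip{x_i}{x_i}/\sqrt{\tau_2})|\lesssim(\tau/\sqrt{\tau_2})^j$. The corresponding term is therefore $O((\sqrt{\tau_2}/\tau)^{\ell-j})=O(\tau^{-1/2})$. It follows that $\max_i|K_{ii}-\bar K_{ii}|\lesssim\eta\lesssim\tau^{-\delta}\log N$. Adding the diagonal and off-diagonal bounds completes the proof. \qed

\end{document}
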